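# On the Number of Scores a Multiclass Loss Must Read

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiclass method assigns real scores to an example and minimizes a convex loss of those scores. We ask how many scores the loss of a single label must read if the resulting risk is to come within $\varepsilon$ of the Bayes risk. For $K$ classes, label trees read about $\log K$ scores and quantile losses read about $1/\varepsilon$. We show that when the scores may be tied together by linear equations, as in the familiar sum-to-zero methods, the answer is $\min\{\log K,\log(1/\varepsilon)\}$ up to constant factors. In particular, one smooth convex function of at most $3\log(1/\varepsilon)+7$ scores suffices, however many classes there are. Without the linear equations, order $1/\varepsilon$ scores are necessary when $K$ is large. The constraint on the scores therefore gives an exponential saving.

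**Keywords:** multiclass classification, consistency, approximate calibration, convex surrogates

## 1. Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be drawn independently from a distribution on $\mathcal X\times\{1,\dots,K\}$. Many classification methods choose a vector of scores $\mathbf f(x)$, restricted to a set $\mathcal C\subseteq\mathbb R^d$, by minimizing

$$\frac1n\sum_i\Psi_{y_i}(\mathbf f(x_i))$$

for convex losses $\Psi_1,\dots,\Psi_K$. Zhang (2004) and Tewari and Bartlett (2007) studied when this leads to the Bayes risk. The last example of Tewari and Bartlett is

$$\Psi_y(\mathbf f)=\phi(f_y),\qquad \mathcal C=\Big\{\mathbf f:\sum_y f_y=0\Big\}. \tag{1}$$

Here the loss reads one score, and all competition between classes is left to a linear constraint. They showed that (1) is inconsistent for $K\ge3$, because it fails when some classes have conditional probability zero. Their consistent examples read at least $K-1$ scores. We determine what lies between these extremes.

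Suppose the loss of each label reads $m$ scores, and let $K$ be large compared with $m$. We prove that the smallest excess risk that can be guaranteed in the limit lies between

$$2^{-m-1}\quad\text{and}\quad 4\cdot2^{-m/3}\qquad\text{if $\mathcal C$ may be any affine subspace},$$

$$\frac1{2(m+1)}\quad\text{and}\quad\frac4{m+1}\qquad\text{if }\mathcal C=\mathbb R^d .$$

The main result is the first upper bound. It is attained by a method of the form (1) in which each class has $m$ scores instead of one. Minimizing this loss carries out a binary search through the labels that adapts to the conditional distribution at each $x$, although the loss is convex and always reads the same scores.

Earlier work on economical surrogates mostly counts the total number of scores. Ramaswamy and Agarwal (2016) showed that a calibrated convex loss needs dimension $K-1$. Lower dimensions are possible under sparsity or low noise (Hsu et al., 2009; Nueve et al., 2024), and M. Zhang (2026) shows that an error tolerance greatly reduces the dimension needed for the Jaccard loss. The methods closest to our question are label trees (Morin and Bengio, 2005; Beygelzimer et al., 2009; Choromanska and Langford, 2015), which use order $\log K$ scores per example. The $\log K$ lower bounds in that literature count the bits in a label. They do not limit the number of real scores.

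Our results concern the risk in the limit. We do not obtain useful rates of convergence, and we do not propose the construction as a practical algorithm.

Section 2 defines approximate calibration and states the two main theorems. Section 3 gives the construction and Section 4 the lower bounds. Section 5 treats examples, and Section 6 lists what remains open. Logarithms are to base 2 unless indicated.

### 1.1 Recovering $2^m$ Probabilities from $m$ Scores

A simple case shows what a linear constraint can do. Attach distinct real numbers $a_y$ to the labels. Let the scores of label $y$ be $M_0(a_y),\dots,M_{m-1}(a_y)$, where $M_i$ is a monic polynomial of degree $2^i$. This is an affine constraint on the scores. Take the loss $\sum_iM_i(a_y)^2$. If the label has distribution $\mathbf p$, a minimizer of the expected loss satisfies

$$\sum_yp_y\,M_i(a_y)\,a_y^k=0\qquad(0\le k<2^i,\ 0\le i<m).$$

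The constant $1$ and the polynomials $M_i(a)a^k$ have degrees $0,1,\dots,2^m-1$, each occurring once. The minimizer therefore determines all moments of order less than $2^m$. If $K\le2^m$, it determines $\mathbf p$.

For larger $K$ we will use weighted moments, with a weight adapted to $\mathbf p$. Each label computes its weight from a few additional scores.

## 2. Approximate Calibration and its Relation to Consistency

A *method* consists of a nonempty affine subspace $\mathcal C\subseteq\mathbb R^d$ and convex functions $\Psi_1,\dots,\Psi_K:\mathbb R^d\to[0,\infty)$. It *reads $m$ scores* if each $\Psi_y$ depends only on a set $A_y$ of at most $m$ coordinates. It is *unconstrained* if $\mathcal C=\mathbb R^d$. The dimension $d$ is arbitrary and no symmetry is assumed.

We take $\mathcal C$ affine because such a constraint can be built into a linear or kernel model at all $x$ at once. General convex constraints would make the question trivial, since $(1-f_y)_+$ is calibrated on the probability simplex $\Delta_K$.

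For $\mathbf p\in\Delta_K$ and $\mathbf f\in\mathcal C$, put

$$H(\mathbf p)=\inf_{\mathbf f\in\mathcal C}\langle\mathbf p,\Psi(\mathbf f)\rangle,\qquad r_{\mathbf p}(\mathbf f)=\langle\mathbf p,\Psi(\mathbf f)\rangle-H(\mathbf p).$$

The function $H$ is continuous on $\Delta_K$ (Tewari and Bartlett, 2007, Lemma 16, which does not use symmetry).

**Definition 1** *A method is **$\varepsilon$-calibrated** if there are $\delta>0$ and a measurable map $\mathrm{pred}:\mathcal C\to\{1,\dots,K\}$ such that, for all $\mathbf p$ and $\mathbf f$,*

$$r_{\mathbf p}(\mathbf f)<\delta\quad\Longrightarrow\quad\max_yp_y-p_{\mathrm{pred}(\mathbf f)}\le\varepsilon .$$

Write $R$ for the probability of misclassification, $R_\Psi$ for the expected loss, $R^*$ for the Bayes risk, and $R_\Psi^*$ for the infimum of $R_\Psi$ over measurable $\mathbf f:\mathcal X\to\mathcal C$. An $\varepsilon$-calibrated method satisfies $\max_yp_y-p_{\mathrm{pred}(\mathbf f)}\le\varepsilon+r_{\mathbf p}(\mathbf f)/\delta$. Integrating over $x$ gives

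$$R(\mathbf f)-R^*\le\varepsilon+\frac{R_\Psi(\mathbf f)-R_\Psi^*}{\delta} \tag{2}$$

for every distribution.

Let $m_{\rm aff}(K,\varepsilon)$ be the least $m$ for which some $\varepsilon$-calibrated method reads $m$ scores. Let $m_{\rm free}(K,\varepsilon)$ be the same quantity for unconstrained methods.

**Theorem 2** *For all $K\ge2$ and $0<\varepsilon<1/2$,*

$$\min\Big\{\log K,\ \log\frac1\varepsilon-1\Big\}\ \le\ m_{\rm aff}(K,\varepsilon)\ \le\ \min\Big\{\lceil\log K\rceil,\ 3\log\frac1\varepsilon+7\Big\}.$$

**Theorem 3** *There is an absolute constant $c>0$ such that, for all $K\ge2$ and $0<\varepsilon<1/2$,*

$$c\,\min\Bigg\{\frac1\varepsilon,\ \frac{\log K}{\log\big(2+\frac{\log K}{\log(1/\varepsilon)}\big)}\Bigg\}\ \le\ m_{\rm free}(K,\varepsilon)\ \le\ \min\Big\{\frac4\varepsilon,\ \lceil\log K\rceil\Big\}.$$

The bound $3\log(1/\varepsilon)+7$ is proved in Section 3 and both lower bounds in Section 4. The remaining upper bounds come from known losses and are verified in Section 5.

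Call $\mathbf p$ and $\mathbf q$ *confusable* if $\inf_{\mathbf f}\big(r_{\mathbf p}(\mathbf f)+r_{\mathbf q}(\mathbf f)\big)=0$. We measure their distance in the norm

$$\|\mathbf z\|=\max_y\ \max\{|z_y|,\ |z_1+\dots+z_y|\}.$$

**Lemma 4** *Suppose every confusable pair satisfies $\|\mathbf p-\mathbf q\|<\tau$. Then there are $\delta>0$ and a measurable map $\hat{\mathbf p}:\mathcal C\to\Delta_K$ such that*

$$r_{\mathbf p}(\mathbf f)<\delta\quad\Longrightarrow\quad\|\mathbf p-\hat{\mathbf p}(\mathbf f)\|<\tau. \tag{3}$$

*In particular, the method is $2\tau$-calibrated.*

**Proof** The function

$$\inf_{\mathbf f}\big(r_{\mathbf p}(\mathbf f)+r_{\mathbf q}(\mathbf f)\big)=2H\Big(\frac{\mathbf p+\mathbf q}2\Big)-H(\mathbf p)-H(\mathbf q)$$

is continuous. It is positive on the compact set where $\|\mathbf p-\mathbf q\|\ge\tau$, so it is at least some $2\delta>0$ there.

Enumerate the rational points of $\Delta_K$. Let $\hat{\mathbf p}(\mathbf f)$ be the first point $\mathbf q$ with $r_{\mathbf q}(\mathbf f)<\delta$, or a fixed point if there is none. If $r_{\mathbf p}(\mathbf f)<\delta$, such a $\mathbf q$ exists by continuity, and $r_{\mathbf p}(\mathbf f)+r_{\mathbf q}(\mathbf f)<2\delta$ gives (3). For pred, take the first maximal coordinate of $\hat{\mathbf p}$. ∎

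## 3. A Construction for Any Number of Classes

Arrange the scores in a $K\times m$ array $(f_{yj})$. Label $y$ reads row $y$. Column $j$ is restricted to a nonempty affine subspace $\mathcal C_j\subseteq\mathbb R^K$, so that $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_m$.

It is easier to design a procedure that chooses the columns one after another. Call a smooth function $\ell_j:\mathbb R^j\to[0,\infty)$ a *stage loss* if, writing its argument as $(\mathbf u,t)$ with $t\in\mathbb R$,

- (a) $\partial^2\ell_j/\partial t^2>0$ everywhere;
- (b) $\ell_j(\mathbf u,t)\to\infty$ as $|t|\to\infty$, for each $\mathbf u$;
- (c) $\sup_{\mathbf u}\ell_j(\mathbf u,t)<\infty$, for each $t$.

No convexity in $\mathbf u$ is required. An array $\mathbf f\in\mathcal C$ is *stagewise optimal* for $\mathbf p$ if, for every $j$, its $j$th column minimizes

$$\mathbf v\mapsto\sum_yp_y\,\ell_j(f_{y1},\dots,f_{y,j-1},v_y)\qquad\text{over }\mathcal C_j .$$

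The next lemma merges the stages into one convex loss without adding scores. The idea of letting an earlier loss dominate a later one also appears in joint elicitation (Fissler and Ziegel, 2016; Frongillo and Kash, 2021).

**Lemma 5** *Let $\ell_1,\dots,\ell_m$ be stage losses. Suppose that $\|\mathbf p-\mathbf q\|<\tau$ whenever some array is stagewise optimal for both $\mathbf p$ and $\mathbf q$. Then there is a smooth convex $\psi:\mathbb R^m\to[0,\infty)$ such that, for the loss $\Psi_y(\mathbf f)=\psi(f_{y1},\dots,f_{ym})$ on $\mathcal C$, every confusable pair satisfies $\|\mathbf p-\mathbf q\|<\tau$.*

**Proof** See Appendix A. ∎

We now place the labels at the widely separated points $a_y=\Lambda^y$, where $\Lambda$ is large. Put $\varphi(t)=\sqrt{1+t^2}$. Let $P_1,\dots,P_j$ be monic real polynomials of positive degree, with $N$ complex roots in total, counted with multiplicity. Define the weight

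$$w(y)=\prod_{i\le j}\varphi\big(P_i(a_y)\big)^{-3}.$$

The *exponent* of a root $b$ is $\beta=\log_\Lambda|b|\in[-\infty,\infty)$. The root *marks* the label $y$ if $y-\frac12\le\beta<y+\frac12$. A *run* is a maximal interval of unmarked labels. A *piece* is a run or a single marked label. The pieces partition the labels, and there are at most $2N+1$ of them.

The key fact is that weighted polynomials of low degree can isolate any piece. The proof uses the Newton polygon estimate for the size of a polynomial away from its roots.

**Lemma 6** *Given $N$ and $\eta>0$, the following holds for all sufficiently large $\Lambda$, whatever $K$ and the polynomials may be.*

1. *On each run, each $P_i(a_y)$ has constant sign, and $|\varphi'(P_i(a_y))|\ge1-\eta$.*
2. *For each piece $I$ there is a real polynomial $Q$ of degree at most $3N$ such that $|w(y)Q(a_y)-\mathbf 1[y\in I]|\le\eta$ for every label $y$.*

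**Proof** Throughout, $o(1)$ tends to zero as $\Lambda\to\infty$ at a rate depending only on $N$.

For every label and root, $|a_y-b|\le2\Lambda^{\max(y,\beta)}$. If $y$ is unmarked, then $|y-\beta|\ge\frac12$, so $|a_y-b|=(1+o(1))\Lambda^{\max(y,\beta)}$. Hence $|P_i(a_y)|\ge\Lambda/2$ at unmarked labels. A real root lying between two points $a_y$ of a run would mark a label of that run. This proves part 1.

Put $G(t)=3\sum_\beta\max(t,\beta)$, summed over all roots. The same estimates give

$$w(y)=(1+o(1))\Lambda^{-G(y)}\ \text{ for unmarked }y,\qquad w(y)\ge27^{-N}\Lambda^{-G(y)}\ \text{ for all }y. \tag{4}$$

For a marked label $z$, let $B_z$ be the multiset of exponents of the roots that mark it, and let $n_z=|B_z|\ge1$. Let $n_0$ be the number of roots with $\beta<\frac12$.

Fix a piece $I$. Let $Z$ be the set of marked labels outside $I$, and let $Z^-$ consist of those to the left of $I$. Define

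$$Q_0(a)=a^k\prod_{z\in Z}(a-a_z),\qquad k=k_0+3n_0+\sum_{z\in Z^-}(3n_z-1).$$

Here $k_0=0$ if $I$ is a run. If $I$ is a marked label $c$, we will choose an integer $k_0\in[0,3n_c]$. In both cases $\deg Q_0=k+|Z|\le3N$.

The product $w(y)Q_0(a_y)$ vanishes on $Z$. Put

$$E(t)=kt+\sum_{z\in Z}\max(t,z)-G(t).$$

By (4),

$$|w(y)Q_0(a_y)|=(1+o(1))\Lambda^{E(y)}\qquad\text{for unmarked }y. \tag{5}$$

Using $\max(t,s)=s+(t-s)_+=t+(s-t)_+$, we have, for $1\le t\le K$,

$$E(t)=\text{constant}+e_I(t)+\sum_{z\in Z}e_z(t),$$

where

$$e_z(t)=\begin{cases}(z-t)_+-3\sum_{\beta\in B_z}(\beta-t)_+,&z\in Z^-,\\[2pt](t-z)_+-3\sum_{\beta\in B_z}(t-\beta)_+,&z\in Z\setminus Z^-.\end{cases}$$

The term $e_I$ is zero if $I$ is a run, and equals $k_0t-3\sum_{\beta\in B_c}\max(t,\beta)$ if $I$ is the marked label $c$.

The function $e_z$ vanishes at integers on the same side of $z$ as $I$. At an integer on the other side, at distance $s\ge1$ from $z$, it is at most $s-3(s-\frac12)\le-\frac12$.

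Suppose first that $I$ is a run. Then $E$ is constant on $I$, and so is the sign of $Q_0(a_y)$. Every unmarked label outside $I$ is separated from $I$ by some $z\in Z$, so $E$ is smaller there by at least $\frac12$. By (5), a constant multiple of $Q_0$ has the required property.

Now suppose that $I$ is the marked label $c$. Then

$$e_I(c)-e_I(c-1)=k_0-\alpha,\qquad e_I(c+1)-e_I(c)=k_0-\alpha',$$

where

$$\alpha=3\sum_{\beta\in B_c}(c-\beta)_+,\qquad\alpha'=3\sum_{\beta\in B_c}\big(1-(\beta-c)_+\big).$$

The interval $[\alpha,\alpha']$ lies in $[0,3n_c]$ and has length $3\sum_{\beta\in B_c}(1-|\beta-c|)\ge\frac32$. Choose an integer $k_0\in[\alpha+\frac14,\alpha'-\frac14]$. Since $e_I$ is concave, $E(y)\le E(c)-\frac14$ for every unmarked $y$. By (4),

$$|w(c)Q_0(a_c)|\ge(1-o(1))\,27^{-N}\Lambda^{E(c)}.$$

So for $Q=Q_0/(w(c)Q_0(a_c))$, the function $w(y)Q(a_y)$ equals $1$ at $c$, vanishes on $Z$, and is $o(1)$ elsewhere by (5). ∎

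**Theorem 7** *Let $J\ge1$ be an integer, $m=3J+1$ and $\tau>2^{-J}$. For every $K$ there are an affine subspace $\mathcal C\subseteq\mathbb R^{K\times m}$ of dimension less than $4^{J+1}/3$ and a smooth convex $\psi:\mathbb R^m\to[0,\infty)$ such that the method*

$$\Psi_y(\mathbf f)=\psi(f_{y1},\dots,f_{ym}),\qquad\mathbf f\in\mathcal C,$$

*satisfies (3) for some $\delta>0$ and some measurable $\hat{\mathbf p}$. In particular, it is $2\tau$-calibrated.*

**Proof** Let $\mathcal M_D$ be the affine space of vectors $(P(a_y))_{y\le K}$, where $P$ is a monic real polynomial of degree $D$. Put $w_j=\prod_{i\le j}\varphi(u_i)^{-3}$, with $w_0=1$. We use the following stages.

| Stage | Constraint on the column | Stage loss |
|---|---|---|
| $j=1,\dots,J$ | $\mathcal M_{4^{j-1}}$ | $w_{j-1}\,\varphi(u_j)$ |
| $J+1$ | constant vectors | $(u_{J+1}-w_J)^2$ |
| $J+2+i$, for $0\le i<2J$ | $\mathcal M_{2^i}$ | $w_J\,u_{J+2+i}^2$ |

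Since $0<w_j\le1$, conditions (a)–(c) hold. The total dimension is at most $(4^J-1)/3+4^J$. By Lemmas 4 and 5, it suffices to show that $\|\mathbf p-\mathbf q\|<\tau$ whenever one array is stagewise optimal for both.

Fix such an array. Represent its first $J$ columns by monic polynomials $P_1,\dots,P_J$ and its last $2J$ columns by monic polynomials $M_0,\dots,M_{2J-1}$, of the stated degrees. Write $w_j(y)$ for the value of $w_j$ on row $y$.

The polynomials $P_1,\dots,P_j$ have $N_j=(4^j-1)/3$ roots. Call the runs and pieces they define the *$j$-runs* and *$j$-pieces*. The only $0$-run is the whole label set. Choose $\eta>0$ with

$$2^{-J}+4(N_J+1)\eta<\tau,$$

and take $\Lambda$ large enough for Lemma 6 to hold with each of $N_0,\dots,N_J$. These choices depend only on $J$ and $\tau$.

*The first $J$ stages halve the probability of runs.* Optimality of column $j\le J$ gives

$$\sum_yp_y\,\varphi'(P_j(a_y))\,w_{j-1}(y)\,Q(a_y)=0\qquad\text{whenever }\deg Q\le4^{j-1}-1=3N_{j-1}.$$

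Since $|\varphi'|\le1$, part 2 of Lemma 6 shows that every $(j-1)$-run $I$ satisfies

$$\Big|\sum_{y\in I}p_y\,\varphi'(P_j(a_y))\Big|\le\eta .$$

Each $j$-run $I'$ lies in some $(j-1)$-run $I$. Writing $p(I)=\sum_{y\in I}p_y$, part 1 of Lemma 6 now gives

$$(1-\eta)\,p(I')-p(I\setminus I')\le\eta .$$

Hence $p(I')\le p(I)/2+\eta$. The same argument applies to $\mathbf q$. By induction,

$$p(I),\ q(I)\le2^{-J}+2\eta\qquad\text{for every $J$-run }I. \tag{6}$$

*The remaining stages measure the pieces.* Consider the linear functional

$$\mathcal L(Q)=\sum_y(p_y-q_y)\,w_J(y)\,Q(a_y).$$

The constant in column $J+1$ is the mean of $w_J$ under both $\mathbf p$ and $\mathbf q$, so $\mathcal L(1)=0$. Optimality of the last columns gives $\mathcal L(M_i(a)a^k)=0$ for $0\le k<2^i$ and $0\le i<2J$. As in Section 1.1, these polynomials form a basis for the polynomials of degree at most $4^J-1=3N_J$. Part 2 of Lemma 6 therefore gives

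$$|p(I)-q(I)|\le2\eta\qquad\text{for every $J$-piece }I. \tag{7}$$

A single label, or an initial segment of labels, is a disjoint union of at most $2N_J+1$ pieces and a subset of one run. By (6) and (7),

$$\|\mathbf p-\mathbf q\|\le2\eta(2N_J+1)+2^{-J}+2\eta<\tau .$$

∎

Taking $\tau=\varepsilon/2$ and $J=\lfloor\log(1/\varepsilon)\rfloor+2$ proves $m_{\rm aff}(K,\varepsilon)\le3\log(1/\varepsilon)+7$. The dimension of $\mathcal C$ is then less than $22/\varepsilon^2$, a bound that is also independent of $K$.

## 4. Necessary Conditions for Approximate Calibration

As in the projection criterion of Tewari and Bartlett (2007, Theorem 7), we test a method on distributions supported on subsets of the labels.

Identify $\mathcal C$ with a Euclidean space by an affine bijection. Let $V_y$ be the span of the gradients of the scores in $A_y$. Then $\dim V_y\le m$, and $\Psi_y$ is invariant under translation by $V_y^\perp$. For an unconstrained method we use the identity map, so $V_y$ is the coordinate subspace on $A_y$.

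The next lemma adapts the dimension arguments of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021).

**Lemma 8** *Suppose a method is $\varepsilon$-calibrated, and let $T$ be a set of $t\ge2$ labels with $2\varepsilon(t-1)<1$. Then there are vectors $\mathbf g_y\in V_y$, $y\in T$, that sum to zero and span a space of dimension $t-1$.*

**Proof** The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Applying this at zero to $\sum_{y\in T}\Psi_y$ gives affine minorants

$$\Psi_y(\mathbf f)\ge\langle\mathbf g_y,\mathbf f\rangle+c_y,\qquad\sum_{y\in T}\mathbf g_y=0,\qquad\sum_{y\in T}c_y=\inf_{\mathbf f}\sum_{y\in T}\Psi_y(\mathbf f).$$

Invariance of $\Psi_y$ along $V_y^\perp$ forces $\mathbf g_y\in V_y$.

Let $\mathbf f^{(n)}$ be a minimizing sequence for the sum. The gaps in the minorants are nonnegative and their sum tends to zero, so each tends to zero. Consequently $r_{\mathbf p}(\mathbf f^{(n)})\to0$ for every distribution $\mathbf p$ on $T$ with $\sum_yp_y\mathbf g_y=0$.

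Suppose the span has dimension less than $t-1$. Then there is a nonzero $\mathbf z\in\mathbb R^T$ with $\sum_yz_y\mathbf g_y=0$ and $\sum_yz_y=0$. Scale it so that $\max_y|z_y|=1/t$. Then

$$\max_yz_y-\min_yz_y\ge\frac1t+\frac1{t(t-1)}=\frac1{t-1}.$$

The distributions $p_y=1/t+z_y$ and $q_y=1/t-z_y$ on $T$ share the minimizing sequence $\mathbf f^{(n)}$. For every label $j$,

$$\big(\max_yp_y-p_j\big)+\big(\max_yq_y-q_j\big)\ge\frac1{t-1}>2\varepsilon .$$

This contradicts Definition 1. ∎

The failure found in this proof also appears in the risk. Let $\mathcal X$ have two equally likely points with conditional distributions $\mathbf p$ and $\mathbf q$. The constant functions $\mathbf f^{(n)}$ approach $R_\Psi^*$, and every classifier based on their values has excess risk at least $1/(2t-2)$.

**Proposition 9** *If an $\varepsilon$-calibrated method reads $m$ scores and $K>2^m$, then $\varepsilon\ge2^{-m-1}$.*

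**Proof** Suppose $\varepsilon<2^{-m-1}$, and fix a set $Y$ of $2^m+1$ labels. For $T\subseteq Y$ let $V_T=\sum_{y\in T}V_y$ and $\rho(T)=\dim V_T$. We claim that

$$\rho(T)\ge|T|-1+\sum_{y\in T}\big(\rho(T)-\rho(T\setminus\{y\})\big). \tag{8}$$

This is trivial for $|T|\le1$. Otherwise, let $W$ be the span of the vectors given by Lemma 8. Since they sum to zero, $W\subseteq V_{T\setminus\{y\}}$ for each $y\in T$. Choose $W_y\subseteq V_y$ with $V_T=V_{T\setminus\{y\}}\oplus W_y$. Each $W_y$ meets the sum of $W$ and the other $W_{y'}$ only in zero. So $W+\sum_yW_y$ is a direct sum, and (8) follows.

For integers $0\le r\le m$ define

$$F(r)=1+\max_{T\subseteq Y}\big(\rho(T)-r|T|\big).$$

Then $F(m)=1$, and $F(0)\ge|Y|$ by (8).

For $r\ge1$, let $T$ be a smallest set attaining the maximum in $F(r-1)$. Removing any label from $T$ lowers $\rho$ by more than $r-1$, hence by at least $r$. By (8),

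$$F(r)\ge1+\rho(T)-r|T|\ge|T|.$$

Thus $F(r-1)\le F(r)+|T|\le2F(r)$. It follows that $|Y|\le2^m$, a contradiction. ∎

This proves the lower bound in Theorem 2.

For unconstrained methods more can be said. Call a set $U$ of coordinates a *bottleneck* if there are $|U|+2$ labels whose sets $A_y\setminus U$ are pairwise disjoint. For those labels, vectors $\mathbf g_y\in V_y$ that sum to zero must all be supported on $U$. Lemma 8 therefore shows that an unconstrained $\varepsilon$-calibrated method with a bottleneck $U$ has

$$\varepsilon\ge\frac1{2|U|+2}. \tag{9}$$

The second part of the next lemma uses random subsets of the ground set, a device borrowed from work on sunflowers (Alweiss et al., 2021).

**Lemma 10** *Let $A_1,\dots,A_K$ be sets of size at most $m$, where $m\ge1$.*

1. *If $K>(m+1)^{2m+2}$, there is a bottleneck with $|U|\le m$.*
2. *Let $b\ge1$, $\kappa=1+50b^2$ and $s=50b^2m^2\kappa^{m/b}$. If $K\ge2s\kappa^m$, there is a bottleneck with $|U|+2\le s$.*

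**Proof** For part 1, pad each $A_y$ to size $m+1$ with new points of its own. Among more than $n!(r-1)^n$ distinct sets of size $n$, there are $r$ whose pairwise intersections all coincide (Erdős and Rado, 1960). Take $n=m+1$ and $r=m+2$, and let $U$ be the common intersection. It contains no new point, so $|U|\le m$.

For part 2, put $u_0=50b^2m^2$ and $Z(U)=\sum_y\kappa^{|A_y\cap U|}$. Choose $U$ to maximize $Z(U)(u_0+|U|)^{-b}$, and write $u=u_0+|U|$. Comparison with the empty set gives $u\le s$. The distribution $\mu(y)=\kappa^{|A_y\cap U|}/Z(U)$ satisfies

$$\mu(y)\le\kappa^m/K\le1/(2u).$$

For the points $v\notin U$, list the numbers $\mu\{y:v\in A_y\}$ as $d_1\ge d_2\ge\cdots$. Let $S$ consist of the first $i$ points. Form $W\subseteq S$ by keeping each point independently with probability $\lambda=1/(\kappa-1)$. Then $\mathbb E\,\kappa^{|A_y\cap W|}=2^{|A_y\cap S|}$.

Under the law of $W$ reweighted by $\kappa^{|A_y\cap W|}$, the mean of $|W|$ is at most $\lambda i+m$. Maximality of $U$ and two applications of Jensen's inequality give

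$$u^{-b}\ \ge\ \sum_y\mu(y)\,\mathbb E\Big[\kappa^{|A_y\cap W|}(u+|W|)^{-b}\Big]\ \ge\ 2^{id_i}\,(u+\lambda i+m)^{-b}.$$

Hence

$$d_i\le\frac{b}{i\ln2}\Big(\ln\Big(1+\frac{\lambda i}u\Big)+\frac mu\Big).$$

The function $\ln(1+x)/x$ is decreasing, and its square has integral $\pi^2/3$ over $(0,\infty)$. Since $m^2/u\le\lambda$,

$$\sum_id_i^2\le\frac{2b^2}{(\ln2)^2}\Big(\frac{\pi^2\lambda}{3u}+\frac{\pi^2m^2}{6u^2}\Big)\le\frac{\pi^2}{50(\ln2)^2\,u}<\frac1{2u}.$$

Join two labels by an edge if their sets meet outside $U$. Two independent draws from $\mu$ are equal or adjacent with probability less than $1/u$. In any graph, this probability is at least the reciprocal of the independence number (Motzkin and Straus, 1965). So there is an independent set of size greater than $u$. Since $|U|+2\le u\le s$, the set $U$ is the required bottleneck. ∎

**Proof of the lower bound in Theorem 3** Let $m=m_{\rm free}(K,\varepsilon)$ and $L=\log(1/\varepsilon)$. By Proposition 9, $m\ge1$. We may assume that $m<\log K$ and $2m+2<1/\varepsilon$, since otherwise the bound is immediate. Proposition 9 then gives $L\le m+1$, so $\sigma=2m/L$ is at least $1$. As $\sigma\le2(\log K)/L$, it suffices to prove

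$$\log K=O\big(m\log(2+\sigma)\big). \tag{10}$$

By (9) and part 1 of Lemma 10, $\log K\le(2m+2)\log(m+1)$. This proves (10) if $L\le\sqrt m$ or if $m$ is below an absolute constant.

Otherwise apply part 2 with $b=20\sigma^2$. Then $\log\kappa\le20\sigma$, so $\kappa^{m/b}\le2^{L/2}$. Since $L>\sqrt m$, we have $b\le80m$, and so $100b^2m^2<2^{L/2}$ for large $m$. Thus $2s<1/\varepsilon$, and (9) forces $K<2s\kappa^m$. Hence $\log K<L+m\log\kappa$, which gives (10). ∎

## 5. Examples

### 5.1 One Score per Class

For method (1) with $K\ge3$, the lines $V_1$ and $V_2$ meet only in zero. Lemma 8 shows that it is not $\varepsilon$-calibrated for any $\varepsilon<1/2$. By Proposition 9, no other choice of convex losses and affine constraint reaches $\varepsilon<1/4$ with one score.

### 5.2 Hierarchical Softmax

Place the labels at the leaves of a binary tree of depth $\lceil\log K\rceil$, with one unconstrained score at each internal node (Morin and Bengio, 2005). Let $q_y(\mathbf f)$ be the product of the logistic branching probabilities on the path to $y$, and let $\Psi_y=-\ln q_y$.

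Then $r_{\mathbf p}(\mathbf f)=\mathrm{KL}(\mathbf p\,\|\,\mathbf q(\mathbf f))$. By Pinsker's inequality, the method is $\varepsilon$-calibrated for every $\varepsilon>0$. This gives the bound $\lceil\log K\rceil$ in Theorems 2 and 3. Conversely, Theorem 3 shows that for $\varepsilon\le1/\log K$, no unconstrained method saves more than a factor of order $\log\log K$.

### 5.3 Quantiles

It is well known that quantile summaries locate frequent items (Cormode and Hadjieleftheriou, 2008). Put $\theta_i=i/(m+1)$ and use the loss of Koenker and Bassett (1978),

$$\Psi_y(\mathbf f)=\sum_{i=1}^m\Big(\theta_i(y-f_i)_++(1-\theta_i)(f_i-y)_+\Big),\qquad\mathcal C=\mathbb R^m .$$

The loss is coercive, so confusable distributions share a minimizer. They therefore share a $\theta_i$-quantile for every $i$. It follows that no $\theta_i$ lies strictly between their distribution functions at any label. The distribution functions differ by at most $1/(m+1)$, and so $\|\mathbf p-\mathbf q\|\le2/(m+1)$.

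By Lemma 4, the method is $\varepsilon$-calibrated for every $\varepsilon>4/(m+1)$. Taking $m=\lfloor4/\varepsilon\rfloor$ completes the proof of Theorem 3.

### 5.4 The Method of Theorem 7

Suppose the largest conditional probability almost surely exceeds all the others by more than $\gamma>0$. For a $\gamma$-calibrated method, $r_{\mathbf p}(\mathbf f)<\delta$ then forces the Bayes prediction, so (2) holds without its first term. Hence $3\log(1/\gamma)+7$ scores suffice for exact Bayes consistency on these distributions. No class needs to have a majority.

Since (3) controls the whole distribution function, the same loss serves other decision problems. Suppose decision $t$ costs $L(y,t)$, with $\sum_{y<K}|L(y+1,t)-L(y,t)|\le V$ for every $t$. Summation by parts shows that the best decision under $\hat{\mathbf p}(\mathbf f)$ has excess cost at most $2V\tau$ whenever $r_{\mathbf p}(\mathbf f)<\delta$. This covers classification with a reject option ($V=2$), top-$k$ error ($V=2k$) and the ordinal loss $|y-t|/K$ ($V=1$).

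### 5.5 Summary of Examples

| Method | Constraint | Scores read | $\varepsilon$-calibrated for |
|---|---|---|---|
| Equation (1), $K\ge3$ | sum to zero | $1$ | no $\varepsilon<1/2$ |
| Hierarchical softmax | none | $\lceil\log K\rceil$ | every $\varepsilon>0$ |
| Quantiles | none | $m$ | $\varepsilon>4/(m+1)$ |
| Theorem 7 | affine | $3J+1$ | $\varepsilon>2^{1-J}$ |

Table 1: Scores read and accuracy guaranteed.

## 6. Conclusion

We determined, up to constant factors and for all $K$ and $\varepsilon<1/2$, how many scores a convex multiclass loss must read to come within $\varepsilon$ of the Bayes risk. With an affine constraint, three additional scores halve the guaranteed error for any number of classes. Without one, the error for large $K$ falls only as the reciprocal of the number of scores.

Two gaps remain. The leading constant in Theorem 2 lies between 1 and 3. The bounds in Theorem 3 differ by a factor of order $\log\log K$ in part of their range.

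The construction also has limits. The constant $\delta$ comes from a compactness argument and may depend very badly on $K$, and the points $\Lambda^y$ require high precision. Counting constrained scores does not measure running time, since each score may combine many free parameters. Finally, our lower bounds concern the loss itself and do not cover sampled estimates of it. It would be useful to know how the number of scores trades against a prescribed value of $\delta$ for suitably normalized losses.

## Appendix A.

**Proof of Lemma 5** We construct a sequence of convex losses and show that one of them works.

*Truncating the stages.* Fix an integer $k\ge1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to $1$ on $[-k-1,k+1]$. Let $h\ge0$ be smooth and convex, with $h=0$ on $[-k,k]$ and $h''=1$ outside $(-k-1,k+1)$. For $\mathbf u\in\mathbb R^{j-1}$ put $\xi(\mathbf u)=\prod_i\chi(u_i)$, and define

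$$\ell_j^k(\mathbf u,t)=\chi(t)\Big(\xi(\mathbf u)\,\ell_j(\mathbf u,t)+(1-\xi(\mathbf u))\,t^2\Big)+A\,h(t).$$

The first term has bounded Hessian. By (a), its second derivative in $t$ is bounded below by a positive constant on $|t|\le k+1$. So for $A$ large enough, $\ell_j^k$ is nonnegative, has bounded Hessian, and satisfies $\partial^2\ell_j^k/\partial t^2\ge c_k>0$ everywhere. It equals $\ell_j$ on $[-k,k]^j$. Moreover, by (c),

$$\ell_j^k(\mathbf u,t)\le\sup_{\mathbf u'}\ell_j(\mathbf u',t)+t^2<\infty\qquad\text{for all $\mathbf u$ and }|t|\le k, \tag{11}$$

and this bound does not depend on $k$.

*Convexity.* For some $B_k$, the Hessian form of $\ell_j^k$ in a direction $\mathbf v$ is everywhere at least $\frac12c_kv_j^2-B_k\sum_{i<j}v_i^2$. Put

$$\psi^k(u_1,\dots,u_m)=\sum_{j=1}^m\theta_k^{\,j}\,\ell_j^k(u_1,\dots,u_j),\qquad0<\theta_k\le1/k .$$

Its Hessian form is at least $\sum_i\theta_k^{\,i}\big(\frac12c_k-mB_k\theta_k\big)v_i^2$. Choose $\theta_k$ small enough that $\psi^k$ is convex.

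*Approximate stagewise optimality.* Suppose every $\psi^k$ has a confusable pair with $\|\mathbf p^k-\mathbf q^k\|\ge\tau$. Choose $\mathbf f^k\in\mathcal C$ at which both $r_{\mathbf p^k}$ and $r_{\mathbf q^k}$ are at most $\theta_k^{\,m+1}$.

Fix a reference point in each $\mathcal C_i$. Given $j$ and $\mathbf v\in\mathcal C_j$, compare $\mathbf f^k$ with the array that has the same first $j-1$ columns, has $\mathbf v$ in column $j$, and has the reference points in the later columns. Cancel the terms with index below $j$, drop the nonnegative later terms for $\mathbf f^k$, and divide by $\theta_k^{\,j}$. Writing $\mathbf f^k_{y,<j}$ for the first $j-1$ entries of row $y$, we obtain

$$\sum_yp_y^k\,\ell_j^k(\mathbf f^k_{y,<j},f^k_{yj})\ \le\ \sum_yp_y^k\,\ell_j^k(\mathbf f^k_{y,<j},v_y)+O(\theta_k). \tag{12}$$

By (11), for large $k$ the implied constant is independent of $k$ and the right side is bounded. The same inequality holds for $\mathbf q^k$.

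*Passing to the limit.* Along a subsequence, $\mathbf p^k\to\mathbf p$ and $\mathbf q^k\to\mathbf q$, with $\|\mathbf p-\mathbf q\|\ge\tau$. Let $T$ be the support of $\mathbf p+\mathbf q$. We show by induction on $j$ that, along a further subsequence, $f^k_{yj}$ converges for all $y\in T$.

Fix $y\in T$ and suppose $\mathbf f^k_{y,<j}\to\mathbf u$. By (12), for $\mathbf p^k$ or for $\mathbf q^k$, the values $\ell_j^k(\mathbf f^k_{y,<j},f^k_{yj})$ are bounded by some $B$. By (b), there is $M>0$ with

$$\ell_j(\mathbf u,\pm M)>\max\{B,\ \ell_j(\mathbf u,0)\}.$$

For large $k$, the same strict inequalities hold for the convex function $\ell_j^k(\mathbf f^k_{y,<j},\cdot)$. Hence $|f^k_{yj}|\le M$, and a subsequence converges. This completes the induction.

The projection of $\mathcal C_j$ onto the coordinates in $T$ is affine, and therefore closed. So some $\mathbf f\in\mathcal C$ agrees with these limits on the rows in $T$.

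Now let $k\to\infty$ in (12). The terms with $y\notin T$ are nonnegative on the left, and tend to zero on the right by (11). We get

$$\sum_yp_y\,\ell_j(\mathbf f_{y,<j},f_{yj})\le\sum_yp_y\,\ell_j(\mathbf f_{y,<j},v_y)\qquad\text{for all $j$ and all }\mathbf v\in\mathcal C_j,$$

and likewise for $\mathbf q$. Thus $\mathbf f$ is stagewise optimal for both $\mathbf p$ and $\mathbf q$. Since $\|\mathbf p-\mathbf q\|\ge\tau$, this contradicts the hypothesis. ∎
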